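# Verifying Quick Inclusion-Exclusion One Transaction at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a maximum entropy model to itemset frequencies is largely a matter of counting. That is, for every combination of the given itemsets, we need the number of transactions that support exactly that combination. Mampaey, Vreeken, and Tatti obtain these numbers with QieBlockSizes, a sparse form of Quick Inclusion-Exclusion.

We give a short, self-contained proof that this algorithm is correct. By linearity, it suffices to run it on the contribution of one transaction. The table then holds only zeros and ones, and each round is settled by a single equivalence. The same argument covers arbitrary transaction weights, and thereby also fast Möbius inversion on finite lattices.

## 1. INTRODUCTION

Counting what contains a pattern is easier than counting what avoids it. In a supermarket with $N$ products, there are $2^{N-2}$ possible baskets with both *bread* and *butter*. If we also rule out *butter* with *jam*, and *jam* with *tea*, we have to subtract, and we must take care that no basket is subtracted twice.

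The summarization method of Mampaey et al. [2012] solves many such problems at once. Given $k$ itemsets, it groups the possible transactions into blocks according to which itemsets they support. The QieBlockSizes algorithm finds the sizes of all blocks using at most $k$ subtractions per block, even when there are far fewer than $2^k$ blocks. Its correctness is Theorem 4.18 of that paper, called the main theorem in Appendix C, and this is the result we prove here.

The difficulty comes from sparsity. The algorithm sometimes looks up a block that does not exist, and then it subtracts nothing. Much of the original proof goes into justifying these skipped steps. We instead fix one transaction and follow the table entries in which it is still counted. Whenever it has to leave an entry, the transaction itself guarantees that the lookup succeeds. Failed lookups therefore need no argument of their own.

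We review earlier work in Section 2 and fix notation in Section 3. Section 4 contains the algorithm and the proof. We compare proofs in Section 5 and conclude in Section 6. The Appendix derives a consequence for lattices, on which the main proof does not depend.

## 2. RELATED WORK

Fast inclusion-exclusion methods are of two kinds, depending on whether they store a value for every subset.

### 2.1 Dense Approaches

Transforming a table of size $2^k$ one coordinate at a time goes back to Yates [1937]. Kennes and Smets [1990] developed this idea for Möbius transforms, and Calders and Goethals [2005] brought it to itemset mining as Quick Inclusion-Exclusion. The usual proof is an induction over the coordinates [see, e.g., Björklund et al. 2008]. Every lookup succeeds in this setting.

### 2.2 Sparse Approaches

Apart from Mampaey et al. [2012], the closest work is by Björklund et al. [2012]. They compute zeta and Möbius transforms on a lattice with $v$ elements and $k$ join-irreducibles in $O(vk)$ operations, by embedding the lattice in a set family. We use the formulation of their algorithm given by Kaski et al. [2016], in which the Möbius transform is the transpose of QieBlockSizes (see the Appendix).

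Programs of this type can also be verified by showing that each input reaches each appropriate output along exactly one path [Kennes and Smets 1990, Theorem 3; Kaski et al. 2016, Proposition 4]. We share with these arguments, and with the textbook proof of inclusion-exclusion, the idea of following a single contribution.

Finally, a successful lookup in QieBlockSizes is a prefix-preserving closure extension, as used for enumerating closed sets in Close-by-One [Kuznetsov 1993] and LCM [Uno et al. 2004]. The last step of our proof is essentially the reason why those enumerations miss no closed set.

## 3. PRELIMINARIES AND NOTATION

Let $A$ be a set of $N$ items. We regard both *itemsets* and *transactions* as subsets of $A$, so there are $2^N$ transactions. Fix a collection of itemsets $\mathcal C=\{X_1,\dots,X_k\}$, and write $\mathcal C_i=\{X_1,\dots,X_i\}$, with $\mathcal C_0=\emptyset$. Repeated itemsets, if any, are told apart by their indices. We write $[P]$ for $1$ if the statement $P$ holds, and for $0$ otherwise.

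The *label* of a transaction $t$ is

$$\mathit{sets}(t)=\{X\in\mathcal C\mid X\subseteq t\}.$$

A *block* consists of all transactions with a given label, and $\mathcal L$ denotes the set of labels that occur. For $\mathcal G\subseteq\mathcal C$, let $\bigcup\mathcal G$ be the union of its itemsets. By definition,

$$\mathcal G\subseteq\mathit{sets}(t)\iff \textstyle\bigcup\mathcal G\subseteq t. \tag{1}$$

Mampaey et al. phrase their algorithm in terms of

$$\mathit{closure}(\mathcal G)=\mathit{sets}(\textstyle\bigcup\mathcal G),\qquad \mathit{closure}(\mathcal G,j)=\mathcal G\cup(\mathit{closure}(\mathcal G)\setminus\mathcal C_j).$$

Their lookup of $\mathcal G$ succeeds when $\mathit{closure}(\mathcal G)=\mathcal G$, which is another way of saying $\mathcal G\in\mathcal L$. Indeed, such a $\mathcal G$ is the label of the transaction $\bigcup\mathcal G$. Conversely, if $\mathcal G=\mathit{sets}(t)$, then $\mathcal G\subseteq\mathit{sets}(\bigcup\mathcal G)\subseteq\mathit{sets}(t)=\mathcal G$.

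## 4. COMPUTING THE BLOCK SIZES

### 4.1 The Algorithm

The algorithm keeps one number $e(\mathcal G)$ per label, and works in $k$ rounds. In round $i$, each label $\mathcal G$ with $X_i\notin\mathcal G$ looks up $\mathcal G'=\mathit{closure}(\mathcal G\cup\{X_i\},i-1)$. Written out, this is

$$\mathcal G'=\mathcal G\cup\bigl(\mathit{sets}(U)\setminus\mathcal C_{i-1}\bigr),\qquad\text{where } U=X_i\cup\textstyle\bigcup\mathcal G. \tag{2}$$

In particular, $X_i\in\mathcal G'$.

> **Algorithm 1: QieBlockSizes** [Mampaey et al. 2012, Algorithm 3]
>
> 1. For each $\mathcal G\in\mathcal L$, set $e(\mathcal G)\leftarrow 2^{N-|\bigcup\mathcal G|}$.
> 2. For $i=1,\dots,k$, visit the labels $\mathcal G$ with $X_i\notin\mathcal G$ in any order. If $\mathcal G'\in\mathcal L$, set $e(\mathcal G)\leftarrow e(\mathcal G)-e(\mathcal G')$.

*Example 4.1.* We borrow the running example of Mampaey et al., in which $N=8$ and $\mathcal C=\{abc,cd,def\}$. We abbreviate labels by their indices, so that $13$ stands for $\{X_1,X_3\}$. This is the only subcollection that is not a label. Table I shows the run. The numbers in parentheses are the contributions of the single transaction $abcdef$. It is counted everywhere at first, and in the end only in its own block. The one failed lookup is that of $13$, made by label $1$ in round 3. By then our transaction has already left entry $1$.

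*Table I. The values $e(\mathcal G)$ in Example 4.1.*

| $\mathcal G$ | start | round 1 | round 2 | round 3 |
|---|---|---|---|---|
| 123 | 4 (1) | 4 (1) | 4 (1) | 4 (1) |
| 12 | 16 (1) | 16 (1) | 16 (1) | 12 (0) |
| 1 | 32 (1) | 32 (1) | 16 (0) | 16 (0) |
| 23 | 16 (1) | 12 (0) | 12 (0) | 12 (0) |
| 2 | 64 (1) | 48 (0) | 48 (0) | 36 (0) |
| 3 | 32 (1) | 28 (0) | 16 (0) | 16 (0) |
| ∅ | 256 (1) | 224 (0) | 176 (0) | 160 (0) |

### 4.2 Following a Single Transaction

Every transaction behaves like the one in the example, and this is all we need to show.

**Theorem 4.2** (Theorem 4.18 in [Mampaey et al. 2012]). *For every itemset collection $\mathcal C$ and every label $\mathcal G\in\mathcal L$, QieBlockSizes ends with*

$$e(\mathcal G)=\bigl|\{t\subseteq A\mid \mathit{sets}(t)=\mathcal G\}\bigr|.$$

*Proof.* By Eq. 1, the initial value of $e(\mathcal G)$ is $\sum_t[\mathcal G\subseteq\mathit{sets}(t)]$. The desired final value is $\sum_t[\mathcal G=\mathit{sets}(t)]$. Step 2 is a fixed sequence of subtractions, and hence linear. So it suffices to fix $t$, write $\mathcal K=\mathit{sets}(t)$, and show that Step 2 turns the table $[\mathcal G\subseteq\mathcal K]$ into the table $[\mathcal G=\mathcal K]$. These are the cases $i=0$ and $i=k$ of the claim that, after round $i$,

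$$e(\mathcal G)=[\,\mathcal K\cap\mathcal C_i\subseteq\mathcal G\subseteq\mathcal K\,]. \tag{3}$$

Assume the claim for $i-1$, and call a label $\mathcal G$ *alive* if $\mathcal K\cap\mathcal C_{i-1}\subseteq\mathcal G\subseteq\mathcal K$. Round $i$ has to subtract $1$ from each alive $\mathcal G$ with $X_i\in\mathcal K\setminus\mathcal G$, and leave all other entries unchanged. It never writes to a label containing $X_i$, so the values $e(\mathcal G')$ stay fixed throughout the round. Thus we only need to check, for labels $\mathcal G$ with $X_i\notin\mathcal G$, that

$$\mathcal G'\text{ is an alive label}\iff \mathcal G\text{ is alive and }X_i\in\mathcal K.$$

($\Rightarrow$) We have $\mathcal G\cup\{X_i\}\subseteq\mathcal G'\subseteq\mathcal K$. Moreover, $\mathcal K\cap\mathcal C_{i-1}\subseteq\mathcal G'\cap\mathcal C_{i-1}\subseteq\mathcal G$ by Eq. 2.

($\Leftarrow$) By Eq. 1 we have $U\subseteq t$, so $\mathcal G\subseteq\mathit{sets}(U)\subseteq\mathcal K$. Hence $\mathit{sets}(U)\cap\mathcal C_{i-1}\subseteq\mathcal K\cap\mathcal C_{i-1}\subseteq\mathcal G$, and Eq. 2 becomes $\mathcal G'=\mathit{sets}(U)$. This is a label, and it is alive because it lies between $\mathcal G$ and $\mathcal K$. ∎

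### 4.3 Including Weights

To handle row and column margins, Mampaey et al. [2012, Section 4.7] run the algorithm on probabilities instead of counts. The proof above covers this use as well.

**Corollary 4.3** (of the proof of Theorem 4.2). *Let $w$ map transactions to an abelian group. Started from $e(\mathcal G)=\sum_{t\supseteq\bigcup\mathcal G}w(t)$, Step 2 ends with $e(\mathcal G)=\sum_{t:\,\mathit{sets}(t)=\mathcal G}w(t)$.*

*Proof.* Multiply the zero-one table of each transaction $t$ by $w(t)$ before summing. ∎

A suitable choice of weights recovers the bound of Björklund et al. [2012].

**Corollary 4.4.** *Let $P$ be a lattice with $v$ elements, $k$ of them join-irreducible, and let $f$ map $P$ to an abelian group. Then $f$ can be computed from the table $g(x)=\sum_{z\ge x}f(z)$ with at most $vk$ subtractions. The same holds for the table $g(x)=\sum_{z\le x}f(z)$.*

The translation to itemsets is given in the Appendix.

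## 5. DISCUSSION

The algorithm determines its intermediate values, so our invariant necessarily agrees with the original one. Mampaey et al. fix a block and track the set $S^i(\mathcal G)$ of transactions counted in its entry. The condition in Eq. 3 says precisely that $t\in S^i(\mathcal G)$. The simplification lies in how this invariant is established.

With a block fixed, the original proof uses three lemmas on closures and four properties of the sets $S^i$, and it splits the induction step into three cases. The hardest case is a failed lookup. There it introduces a second closure and shows by contradiction that no transaction needed to be removed.

With a transaction fixed, a missing entry and an entry that is not alive have the same effect: nothing is subtracted. We never have to tell them apart. The only lookups whose success we must establish have $\mathit{sets}(U)$ between $\mathcal G$ and $\mathcal K$. These two collections agree on $\mathcal C_{i-1}$, so success is immediate. This removes the two appendix lemmas, the four properties, and the argument by contradiction. The remaining lemma shrinks to the remark at the end of Section 3, which the main proof needs only to match the two descriptions of the lookup.

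The routes of Section 2.2 are less direct as well. To use the lattice algorithm, one verifies a program for the forward transform, inverts it, and identifies the result with QieBlockSizes. To use path counting, one reverses the program and proves both existence and uniqueness of the paths. The criterion of Kaski et al. [2016] would also need adapting, as it concerns steps along covering pairs only. In round 1 of our example, label $3$ looks up $123$ and jumps over $23$. Our proof reads the algorithm forwards as it stands, uses no outside result, and yields the lattice bound as a corollary.

## 6. CONCLUSION

We proved that QieBlockSizes is correct for all itemset collections, in any order, and with arbitrary transaction weights. A transaction starts out counted under every label contained in its own. It leaves each wrong label exactly once, in the round of the first itemset that it supports and the label lacks.

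## APPENDIX

### A. PROOF OF COROLLARY 4.4

Let $p_1,\dots,p_k$ be the join-irreducibles of $P$. Take the elements of $P$ as items, and put

$$t_x=\{a\in P\mid x\not\le a\},\qquad X_i=t_{p_i}.$$

Then $t_x\subseteq t_y$ if and only if $x\le y$. Further, $t_x\cup t_y=t_{x\vee y}$, and the least element of $P$ gives the empty transaction.

Write $\mathcal G_x=\mathit{sets}(t_x)=\{X_i\mid p_i\le x\}$. Since $x$ is the join of the join-irreducibles below it, $\bigcup\mathcal G_x=t_x$. Every label $\mathcal G$ equals $\mathit{sets}(\bigcup\mathcal G)$, and $\bigcup\mathcal G$ is of the form $t_x$. Hence $x\mapsto\mathcal G_x$ is a bijection from $P$ to $\mathcal L$.

Let $w(t_z)=f(z)$, and let $w$ vanish on all other transactions. By Corollary 4.3, Step 2 turns $e(\mathcal G_x)=\sum_{z\ge x}f(z)$ into $e(\mathcal G_x)=f(x)$. It performs at most $vk$ subtractions, which proves the first statement.

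For the second, let $M$ be the integer matrix of Step 2, and let $Z_{xz}=[x\le z]$. The first statement, applied over the integers, gives $MZ=I$. Both matrices are square, so $M^{\mathsf T}Z^{\mathsf T}=I$ as well. The matrix $Z^{\mathsf T}$ forms the sums over $z\le x$. We apply $M^{\mathsf T}$ by performing the subtractions of Step 2 in reverse order, each with its two entries exchanged. ∎

In this translation, the lookup from $\mathcal G_x$ in round $i$ has $\bigcup\mathcal G'=U=t_y$, where $y=x\vee p_i$. It therefore succeeds exactly when $\mathcal G'=\mathcal G_y$, that is, when $x$ and $y$ lie above the same elements among $p_1,\dots,p_{i-1}$. The transposed program is thus Algorithm 2 of Kaski et al. [2016].
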